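\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CTL}{\ensuremath{\mathbf{CTL}}}
\newcommand{\CTLs}{\ensuremath{\mathbf{CTL}^*}}
\newcommand{\ATL}{\ensuremath{\mathbf{ATL}}}
\newcommand{\ATLs}{\ensuremath{\mathbf{ATL}^*}}
\newcommand{\Ag}{\mathbb{AG}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\AX}{\forall\nx}
\newcommand{\EX}{\exists\nx}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\act}{\mathit{act}}
\newcommand{\out}{\mathit{out}}
\newcommand{\bit}{\mathit{bit}}

\begin{document}

\title{Embedding Branching- and Alternating-Time\\ Temporal Logics into
  Their Single-Variable\\ Fragments by a Substitution}
\author{Claude}
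\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Rybakov and Shkatov that
  \CTL, \CTLs, \ATL, and \ATLs\ embed in polynomial time into their
  single-variable fragments. Under the standard semantics (serial
  models; at least one agent, perfect information and recall),
  satisfiability of a formula in the variables $p_1,\ldots,p_n$ is
  unaffected by replacing each $p_i$ with
  $(\AX)^{i-1}\,\EX\,(\AX)^{n-i}p$. Nothing else in the formula is
  changed, and one argument covers all four logics. As a consequence,
  single-variable satisfiability is EXPTIME-complete for \CTL\ and
  \ATL, and 2EXPTIME-complete for \CTLs\ and \ATLs.
\end{abstract}

\section{Introduction}

The branching-time logics \CTL~\cite{CE81} and \CTLs~\cite{EH86}
describe the possible executions of a program, and the
alternating-time logics \ATL\ and \ATLs~\cite{AHK02} describe which
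executions a group of agents can enforce. Deciding whether a
specification written in one of these logics has a model takes
exponential or doubly exponential time. It is natural to ask whether
specifications with few propositional variables are easier to handle.

For several basic modal logics, Halpern~\cite{Hal95} showed that one
variable already yields the full complexity. Demri and
Schnoebelen~\cite{DS02} did the same for $\mathbf{LTL}$. For the four
logics above, the result is due to Rybakov and Shkatov~\cite{RS18}:
every formula can be converted, in polynomial time, into an
equisatisfiable formula of the same logic with one variable. It is in
this sense that they call the single-variable fragments as expressive
as the full logics. The subject is taken up again in~\cite{RS22}
and~\cite[Section~4.4]{Ryb25}.\footnote{Our comparisons refer to the
  arXiv text of~\cite{RS18}; we have not examined the two later
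  accounts in full.}

The construction of~\cite{RS18}, which builds on Halpern's, records
that $p_i$ holds at a state by attaching to that state a small model
recognisable by a single-variable formula. The attached models create
new paths, which the formula has to ignore. For this reason, the
substitution is preceded by a separate translation that introduces a
fresh variable, relativises the quantifiers to it, and adds a guard.
This translation depends on the logic, needs its own correctness proof,
and is delicate.\footnote{For example, the printed clause
  $(\coal{C}\alpha)'=\coal{C}(\Box p_{n+1}\wedge\alpha')$ needs
  repair: the empty coalition cannot keep a path out of the attached
  models.}

We show that neither the translation nor the attached models are
needed. We unravel a given model, recording one freely chosen bit at
each step. This creates no new behaviour, so there is nothing to
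relativise. In the unravelled model, distinct states have disjoint sets
of descendants at distance exactly $n$, so each state can use the
values of $p$ on its own set to store its values of $p_1,\ldots,p_n$.
The values are read back by means of the following fact: for
$J\subseteq\{1,\ldots,n\}$ and Boolean variables $b_1,\ldots,b_n$,
\[
  \forall b_1\ldots\forall b_{i-1}\,\exists b_i\,
  \forall b_{i+1}\ldots\forall b_n\ \bigvee_{j\in J}b_j
  \quad\text{is true if, and only if,}\quad i\in J.
\]

The ingredients have precedents. Simulating variables by
single-variable formulas is the idea of~\cite{Hal95}. Strings of
universal and existential modalities encode sets in the work of Donini
et al.~\cite{DHL92}. Hemaspaandra~\cite[Section~4]{Hem01} applies the
very prefixes $\Box^{i-1}\Diamond\Box^{n-i}$ that we use to literals
over $n$ distinct variables, in order to force all truth assignments to
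occur at depth $n$. The invariance of truth under unravelling is an
instance of invariance under alternating bisimulation~\cite{AHKV98}; we
prove the case we need directly. Our contribution is to combine these
so that one variable encodes an arbitrary valuation at all states at
once.

Section~\ref{sec:logics} fixes the syntax and semantics.
Section~\ref{sec:fragments} contains the whole proof of the embedding
theorem, which uses no outside results, and derives the complexity
bounds. Section~\ref{sec:discussion} comments on the scope of the
argument.

\section{Branching- and alternating-time temporal logics}
\label{sec:logics}

We define \ATLs\ and obtain the other three logics as its fragments.
Fix a set of agents $\Ag=\{1,\ldots,k\}$, where $k\geqslant1$. State
formulas $\vp$ and path formulas $\vt$ are given by
\[
  \vp ::= q \mid \bot \mid (\vp\to\vp) \mid \coal{C}\vt,
  \qquad
  \vt ::= \vp \mid (\vt\to\vt) \mid \nx\vt \mid \Box\vt \mid (\vt\U\vt),
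\]
where $q$ is a propositional variable and $C\subseteq\Ag$. By a
\emph{formula} we mean a state formula. The other Boolean connectives
are the usual abbreviations.

A \emph{(concurrent game) model} $\M=(\St,\act,\delta,V)$ has a
non-empty set $\St$ of states, a non-empty set $\act(a,s)$ of actions
for each agent $a$ and state $s$, and a set $V(q)\subseteq\St$ for each
variable $q$. A \emph{$C$-action} at $s$ is an element of
$\prod_{a\in C}\act(a,s)$. The function $\delta$ gives a state
$\delta(s,\alpha)$ for each state $s$ and $\Ag$-action $\alpha$ at $s$.
For a $C$-action $\beta$ at $s$, put
\[
  \out(s,\beta)=\{\delta(s,\alpha) : \alpha
  \text{ is an $\Ag$-action at $s$ extending }\beta\}.
\]

We call $t$ a \emph{successor} of $s$, and write $s\longmapsto t$, if
$t=\delta(s,\alpha)$ for some $\alpha$. Every state has a successor. A
\emph{path} is an infinite sequence
$s_0\longmapsto s_1\longmapsto\cdots$, and a \emph{history} is a finite
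non-empty such sequence. A \emph{$C$-strategy} $f$ assigns to every
history a $C$-action at its last state. The set $\Pi(s,f)$ consists of
the paths $s_0,s_1,\ldots$ such that $s_0=s$ and
$s_{j+1}\in\out(s_j,f(s_0,\ldots,s_j))$ for all $j$.

Write $\pi^j$ for the path $\pi$ without its first $j$ states. The
connectives $\bot$ and $\to$ are classical, and a state formula holds
on a path when it holds at its first state. The remaining clauses are:
\begin{itemize}
\item $\M,s\models q$ iff $s\in V(q)$;
\item $\M,s\models\coal{C}\vt$ iff there is a $C$-strategy $f$ with
  $\M,\pi\models\vt$ for all $\pi\in\Pi(s,f)$;
\item $\M,\pi\models\nx\vt$ iff $\M,\pi^1\models\vt$;
\item $\M,\pi\models\Box\vt$ iff $\M,\pi^j\models\vt$ for all
  $j\geqslant0$;
\item $\M,\pi\models\vt_1\U\vt_2$ iff, for some $j\geqslant0$,
  $\M,\pi^j\models\vt_2$ and $\M,\pi^l\models\vt_1$ for all $l<j$.
\end{itemize}
A formula is \emph{satisfiable} if it holds at a state of some model.

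In \ATL, quantifiers and temporal connectives occur only in the
combinations $\coal{C}\nx\vp$, $\coal{C}\Box\vp$, and
$\coal{C}(\vp_1\U\vp_2)$. In \CTLs, the only quantifier is
$\forall:=\coal{\varnothing}$, which ranges over all paths from the
current state. In \CTL, the combinations allowed are $\AX\vp$,
$\forall(\vp_1\U\vp_2)$, and
$\exists(\vp_1\U\vp_2):=\neg\forall\neg(\vp_1\U\vp_2)$.

For \CTL\ and \CTLs, this gives the usual notion of satisfiability.
Indeed, their formulas are evaluated in $\M$ exactly as in the serial
Kripke model $(\St,\longmapsto,V)$, and every serial Kripke model
arises in this way: let agent~$1$ choose the successor, and give every
other agent a single action.

All four languages are closed under substitution, and all contain the
operators $\AX$ (``at every successor'') and $\EX:=\neg\AX\neg$ (``at
some successor'').

\section{Single-variable fragments of the four logics}
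\label{sec:fragments}

Let $\vp$ be an \ATLs-formula. After renaming, we may assume that its
variables are among $p_1,\ldots,p_n$, where $1\leqslant n\leqslant|\vp|$.
Fix a variable $p$, put
\[
  B_i=(\AX)^{i-1}\,\EX\,(\AX)^{n-i}\,p \qquad (1\leqslant i\leqslant n),
\]
where exponents denote repetition, and let $\sigma$ be the simultaneous
substitution of $B_i$ for $p_i$. We shall prove that $\vp$ and
$\sigma(\vp)$ are equisatisfiable.

Given a model $\M=(\St,\act,\delta,V)$, define a model $\M'$ as follows.
\begin{itemize}
\item The states are the non-empty finite words over
  $\St\times\{0,1\}$. If a word $x$ ends with the letter $(s,b)$, we
  put $\bar x=s$. Concatenation is written with a dot.
\item At $x$, each agent chooses one of its actions at $\bar x$, and
  agent~$1$ also chooses a bit; thus the actions of agent~$1$ form the
  set $\act(1,\bar x)\times\{0,1\}$. If the choices are the
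  $\Ag$-action $\alpha$ at $\bar x$ and the bit $b$, the next state is
  $x\cdot(\delta(\bar x,\alpha),b)$.
\item The variable $p$ is false at words of length at most $n$. Every
  longer word has a unique presentation
  $x\cdot(t_1,b_1)\cdots(t_n,b_n)$, and $p$ is true at it exactly when
  \begin{equation}\label{eq:val}
    b_j=1 \text{ and } \M,\bar x\models p_j,
    \quad\text{for some } j\in\{1,\ldots,n\}.
  \end{equation}
  All other variables are false everywhere.
\end{itemize}
The successors of $x$ are the words $x\cdot(t,b)$ with
$\bar x\longmapsto t$ and $b\in\{0,1\}$. In particular, from any state
one can make a step with either bit. Also, applying $x\mapsto\bar x$
termwise turns a path $\pi$ or a history $h$ of $\M'$ into a path
$\bar\pi$ or a history $\bar h$ of $\M$.

\begin{lemma}\label{lem:variables}
  For every state $x$ of $\M'$ and every $i\in\{1,\ldots,n\}$, we have
  $\M',x\models B_i$ if, and only if, $\M,\bar x\models p_i$.
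\end{lemma}

\begin{proof}
  Let $\M,\bar x\models p_i$. After any $i-1$ steps from $x$, make a
  step with bit~$1$. Any $n-i$ further steps lead to a word for
  which~\eqref{eq:val} holds with $j=i$. Hence $\M',x\models B_i$.

  Let $\M,\bar x\not\models p_i$. Make $i-1$ steps from $x$ with
  bit~$0$ and, after an arbitrary $i$th step, make $n-i$ more steps
  with bit~$0$. For the resulting word, \eqref{eq:val} fails, since
  $b_j=0$ for all $j\ne i$. Hence $x$ satisfies
  $(\EX)^{i-1}\,\AX\,(\EX)^{n-i}\neg p$, which is equivalent to
  $\neg B_i$.
\end{proof}

What remains is the standard check that unravelling preserves truth.

\begin{lemma}\label{lem:truth}
  For every formula $\psi$ in the variables $p_1,\ldots,p_n$ and every
  state $x$ of $\M'$, we have $\M',x\models\sigma(\psi)$ if, and only
  if, $\M,\bar x\models\psi$.
\end{lemma}

\begin{proof}
  We use induction, proving at the same time that
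  $\M',\pi\models\sigma(\vt)$ iff $\M,\bar\pi\models\vt$, for all path
  formulas $\vt$ in these variables and all paths $\pi$ of $\M'$. The
  case of a variable is Lemma~\ref{lem:variables}. The map
  $\pi\mapsto\bar\pi$ commutes with taking first states and suffixes,
  so all other cases are immediate, except for $\psi=\coal{C}\vt$.

  A $C$-action $\beta$ at a state $y$ of $\M'$ consists of a $C$-action
  $\bar\beta$ at $\bar y$ and, if $1\in C$, a bit $\bit(\beta)$. If
  $1\notin C$, put $\bit(\beta)=0$. By the definition of $\M'$,
  \begin{align}
    z\in\out(y,\beta) &\ \Longrightarrow\
      \bar z\in\out(\bar y,\bar\beta), \label{eq:down}\\
    t\in\out(\bar y,\bar\beta) &\ \Longrightarrow\
      y\cdot(t,\bit(\beta))\in\out(y,\beta). \label{eq:up}
  \end{align}

  Let a strategy $f$ witness $\M,\bar x\models\coal{C}\vt$. In $\M'$,
  let $g(h)$ be the $C$-action $f(\bar h)$, supplemented by the bit~$0$
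  if $1\in C$. If $\pi\in\Pi(x,g)$, then $\bar\pi\in\Pi(\bar x,f)$
  by~\eqref{eq:down}, so $\M',\pi\models\sigma(\vt)$ by the inductive
  hypothesis. Thus $g$ witnesses $\M',x\models\coal{C}\sigma(\vt)$.

  Conversely, let a strategy $g$ witness
  $\M',x\models\coal{C}\sigma(\vt)$. Lift each history
  $s_0,\ldots,s_m$ of $\M$ with $s_0=\bar x$ to the history
  $x_0,\ldots,x_m$ of $\M'$ given by
  \[
    x_0=x,\qquad
    x_{j+1}=x_j\cdot\bigl(s_{j+1},\,\bit(g(x_0,\ldots,x_j))\bigr),
  \]
  and put $f(s_0,\ldots,s_m)=\overline{g(x_0,\ldots,x_m)}$. On other
  histories, define $f$ arbitrarily. The same recursion lifts any
  $\rho\in\Pi(\bar x,f)$ to a path $\pi$ with $\bar\pi=\rho$, and
  $\pi\in\Pi(x,g)$ by~\eqref{eq:up}. So $\M,\rho\models\vt$ by the
  inductive hypothesis, and $f$ witnesses
  $\M,\bar x\models\coal{C}\vt$.
\end{proof}

The four embedding theorems of~\cite{RS18} now follow together.

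\begin{theorem}\label{thm:embedding}
  Let $L$ be \CTL, \CTLs, \ATL, or \ATLs, the last two over any finite
  non-empty set of agents. From an $L$-formula $\vp$ one can compute,
  in polynomial time, an $L$-formula $e(\vp)$ with no variable other
  than $p$ that is satisfiable exactly when $\vp$ is.
\end{theorem}

\begin{proof}
  Put $e(\vp)=\sigma(\vp)$. This is an $L$-formula of length
  $O(n|\vp|)$, and it can be written down in polynomial time.

  If $\M,s\models\vp$, then, by Lemma~\ref{lem:truth}, $\sigma(\vp)$
  holds in $\M'$ at the one-letter word $(s,0)$. Conversely, if
  $\M,s\models\sigma(\vp)$, then $\vp$ holds at $s$ once the valuation
  of each $p_i$ is changed to $\{t:\M,t\models B_i\}$.
\end{proof}

\begin{theorem}\label{thm:complexity}
  Satisfiability of single-variable formulas is {\rm EXPTIME}-complete
  for \CTL\ and \ATL, and {\rm 2EXPTIME}-complete for \CTLs\ and \ATLs,
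  for any fixed finite non-empty set of agents.
\end{theorem}

\begin{proof}
  With no restriction on variables, satisfiability is EXPTIME-complete
  for \CTL~\cite{FL79,EH85} and 2EXPTIME-complete for
  \CTLs~\cite{VS85,EJ99}. It is in EXPTIME for \ATL~\cite{GD06,WLWW06}
  and in 2EXPTIME for \ATLs~\cite{Sch08}. The latter two logics inherit
  the lower bounds of \CTL\ and \CTLs, respectively, by reading
  $\exists$ as $\coal{\Ag}$. The upper bounds apply in particular to
  single-variable formulas, and Theorem~\ref{thm:embedding} transfers
  the lower bounds.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Since the embedding is a substitution, the proof of
Theorem~\ref{thm:embedding} applies unchanged to any fragment of \ATLs\
closed under substituting the formulas $B_i$ for variables. Examples are
$\mathbf{CTL}^+$, $\mathbf{ATL}^+$, the next-time fragment of \ATL, and
the serial modal logic $\mathbf{KD}$. Moreover, the formulas $B_i$ name
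no agents, and $\M'$ has the same agents as $\M$. The theorem therefore
also covers the variants of satisfiability in which the set of agents
is not fixed in advance~\cite{WLWW06}, provided that models have at
least one agent.

The argument needs both seriality and branching. Without seriality, no
substitution of single-variable formulas can work: in the modal logic
$\mathbf{K}$, two variables can take four combinations of values at
states with no successors, whereas two formulas in $p$ can take at most
two. Without branching, $\AX$ and $\EX$ coincide and all the $B_i$ are
equivalent, so the argument does not apply to $\mathbf{LTL}$.

\end{document}
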